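# One Agent Out of Step: Private Stages Bring Back the Curse of Multiagents in Aggregative Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive stage-based V-learning lets each agent set its stage lengths from an observed aggregate, but its analysis assumes that all agents obtain the same stages. We ask whether this assumption is needed, and show that it separates polylogarithmic from exponential sample complexity. We construct $N$-agent aggregative Markov games with two actions and $O(\log N)$ states. With shared stages, V-learning finds a $(\log N)^{-4}$-approximate coarse correlated equilibrium (CCE) in $\mathrm{polylog}(N)$ episodes. If one agent lowers its stage growth factor once at each state, by any fixed amount, then no procedure can reliably find such a CCE from the pooled data of $e^{N/20}$ episodes. The same happens when all agents run identical code and each adapts to the sum of its opponents' actions. We also show that sharing only the value-update times restores the usual rate, and that two-player zero-sum games need no synchronization during learning.

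**Index Terms**—aggregative Markov games, coarse correlated equilibrium, V-learning, synchronization, lower bounds

## I. Introduction

In a normal-form game, no-regret learners approach the set of coarse correlated equilibria (CCE) however each of them is tuned [1]. V-learning is the usual counterpart for Markov games [2]–[5]. It needs no communication during learning, and its sample complexity is only polylogarithmic in the number of agents.

Huang, Mu and Chen [6] adapt its stage-based form to aggregative Markov games (AMGs). Each agent measures the fluctuation of an aggregate and uses it to choose its next stage length. Their proof takes the resulting stages to be common. This holds if everyone uses the same signal and parameters, as in the sequel [7]. However, the aggregate in an agent's reward is that of its *opponents*, which differs between agents. Independently deployed agents may also be tuned differently. So we ask:

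<p align="center"><b>If agents choose their stages privately, does their play still determine a CCE?</b></p>

The closest results on unsynchronized learning are positive and concern special classes: zero-sum games [8], [9] and weakly acyclic games [10]. Liu et al. [11] show that lagging values force $\Omega(K^{2/3})$ regret over $K$ episodes on a fixed-parameter epoch V-learner facing an outside opponent. We know of no earlier answer for general-sum self-play. Our results are the following.

- **An exponential lower bound.** The answer is no, even when only one agent is out of step. The bound covers every way of forming an output from the data of all agents. It holds for every horizon $T\ge2$ and for a class of bandit subroutines containing Tsallis-INF and anytime Exp3-IX.
- **A repair.** Private restarts are harmless if value estimates are averaged over shared windows.
- **Zero-sum games.** With two agents and opposed rewards, fully private stages retain the rate $\widetilde O(SA_{\max}T^5/\epsilon^2)$.

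**Paper Organization:** Section II fixes the model. Section III gives the construction and the theorems, Section IV works a small example, and Section V concludes. The proofs are in Appendix A.

## II. Preliminaries

**Aggregative Markov game.** There are $N$ agents and $T\ge2$ steps, with at most $S$ states per step and at most $A_{\max}$ actions per agent. Action sets may depend on the agent and the state. Rewards lie in $[0,1]$, and *cost* means one minus reward. In our AMGs, actions are numbers. Given the state, $r_i$ depends only on $a_i$ and $\sum_{j\ne i}a_j$, and transitions depend only on $\sum_ja_j$.

**Coarse correlated equilibrium.** A correlated policy may depend on shared randomness and on all earlier states and joint actions. It is an $\epsilon$-CCE if no agent gains more than $\epsilon$ by switching to a policy independent of that randomness. We average gains over the initial state. Requiring the condition at each initial state would only make learning harder.

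**Stages.** Put $\rho=1+1/T$ and fix $\lambda_{\min}\in(1/\rho,1)$. Each agent divides the visits to each pair $(t,s)$ into stages. Stage $j$ has $\lfloor\ell_j\rfloor$ visits, where

$$\ell_1=T,\qquad \ell_{j+1}=\lambda_j\rho\,\ell_j,\qquad \lambda_j\in[\lambda_{\min},1].\tag{1}$$

Any rule choosing $\lambda_j$ from the past is *admissible*. The *standard* schedule has $\lambda_j\equiv1$. The *fluctuation rules* of [6] take

$$\lambda_j=\lambda_{\min}+(1-\lambda_{\min})\min\{\Delta/\Delta_{\max},1\},$$

where $\Delta$ is the mean absolute deviation (MAD) or the sample coefficient of variation (CV) of a signal during stage $j$.

The rule printed in [6] rounds before multiplying again, so a stage of length $T$ never grows while $\lambda_j<1$. We carry the unrounded length in (1) to exclude this trivial cause of failure.

**Stage-based V-learning.** Initially $\overline V_{t,i}\equiv T-t+1$. In each stage, agent $i$ runs a fresh bandit learner on the losses

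$$y=\big[T-t+1-r_i-\overline V_{t+1,i}(s')\big]/T .$$

After a stage of length $L$, it sets $\overline V_{t,i}(s)$ to the stage average of $r_i+\overline V_{t+1,i}(s')$ plus a bonus $b_L$, truncated at $T-t+1$. Our lower bound allows any $b_L\ge L^{-1/2}$.

**Regular learners.** Consider two actions. When the action played in round $u$ had probability $\pi$, its cumulative loss estimate $\hat Y$ increases by $y/(\pi+\gamma_u)$. Here $\gamma_u\in[0,1]$ is a fixed sequence tending to zero. A learner is *regular* if it starts uniformly and, after $u\geq1$ rounds, plays $a$ with probability

$$\varphi(D_u/w_u),\qquad D_u=\hat Y_u(a)-\hat Y_u(a').$$

Here $w_u\equiv\sqrt u$ or $w_u\equiv\sqrt{u+1}$. The function $\varphi$ is continuous and strictly decreasing, with $\varphi(x)+\varphi(-x)=1$ and $\varphi(\infty)=0$.

Tsallis-INF [12], as used in [6], is regular with $\varphi^{-1}(\pi)=\pi^{-1/2}-(1-\pi)^{-1/2}$. Anytime Exp3-IX [13] is regular with a logistic $\varphi$.

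## III. CCE Learning with Private Stages in AMGs

### A. Construction Ideas

Two agents who restart together in a coordination game settle on a fresh random convention in each stage. Two observers who average this play over different windows will sometimes hold incompatible beliefs about it. Both will then accept a bet whose total surplus is negative. In a CCE they almost never would. This is the no-trade principle [14], with different windows in the role of different priors [15].

We use $O(\log N)$ independent coordination games, so that such disagreement is always present. A large population reacts to the resulting trades and therefore stays far from its equilibrium aggregate. Finally, we hide one bit of the reward function near that aggregate, as in coverage lower bounds for offline learning [16].

### B. Description of the Games and the Repair

Put $\kappa=1/\log N$, $G=\Theta(\log N)$ and $\omega=\kappa^2/G$. The appendix fixes $G$, small positive constants $\beta,\nu,\xi$, and a large constant $M$.

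For $\theta\in\{0,1\}$, the game $\mathcal G_\theta$ has two *coordinators*, a *bookmaker* $Z$, a *judge*, $G$ *bettors*, and $m=N-G-4$ *followers*. Unlisted costs are zero. Unless stated otherwise, an agent has the single action $1$.

The initial state is a fair coin. After $T-2$ steps without choices, it leads to the *idle* state or the *market* state. The states at step $T$ are *venues* $1,\dots,G$ and a neutral state.

**Idle state.** The next state is venue $g$ with probability $q_g=\rho^{-g/G}/G$, and is otherwise neutral.

**Market state.** Each follower chooses $0$ or $1$. The bookmaker and the bettors each accept or refuse, and the judge guesses a bit. These $G+2$ choices are encoded by action sets $\{0,N2^h\}$ with distinct $h\in\{0,\dots,G+1\}$. The total action therefore determines them, together with the number of followers playing $1$.

Let $\tau_g$ indicate that $Z$ and bettor $g$ both accept, and put $\bar\tau=G^{-1}\sum_g\tau_g$. The next state is venue $g$ with probability $\tau_g\kappa/G$, and is otherwise neutral. Let $\mathcal E$ be the event that at least $5m/6$ followers play $1$.

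| Agent | Cost at the market |
|---|---|
| Bettor $g$ | $\beta\omega(1-\tau_g)$ |
| Bookmaker | $(1-2\beta)\omega\sum_g(1-\tau_g)$ |
| Follower | $\kappa\nu$ for action $0$, and $\kappa\bar\tau$ for action $1$ |
| Judge | $1$ if $\mathcal E$ occurs and its guess differs from $\theta$ |

**Venue $g$.** Each coordinator plays *low* (action $1$) or *high* (action $1+\xi$). Each pays $1/2$ if they agree and $1$ otherwise. Let $f\in\{0,\frac12,1\}$ be the fraction playing high. Bettor $g$ pays $\kappa f$, and $Z$ pays $\kappa(1-f)$. The bookmaker also chooses $0$ or $M$, which affects only the signals. Everyone else has the single action $0$. For $M>3$ the total action determines $f$, so $\mathcal G_\theta$ is an AMG.

**The repair.** In *shared-window V-learning*, the agents use one common admissible schedule, whose stages we call *windows*.

1. Each agent restarts its learner at every window boundary and at the boundaries of its own private admissible schedule.
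2. It updates $\overline V$ only at the end of a window $W$, using the average over $W$.
3. Its bonus is $b_W=|W|^{-1}\sum_I|I|\,b_{|I|}$, where $I$ ranges over its learner runs in $W$.

If all private schedules equal the common one, this is the original algorithm.

### C. Theoretical Guarantees

**Theorem III.1 (Private stages).** Fix $T\ge2$, $\lambda_{\min}\in(1/\rho,1)$ and a regular learner. Let all agents run stage-based V-learning in either of the following regimes.

- **(a)** All schedules are standard, except that $Z$ takes $\lambda_1=\lambda_{\min}$ at each state.
- **(b)** Every agent $i$ applies the same fluctuation rule to $\sum_{j\ne i}a_j$. The rule is MAD with any fixed $\Delta_{\max}>0$, or CV with fixed $\Delta_{\max}\in(0,1/2]$.

Let $K\le e^{N/20}$. For every randomized procedure that receives the complete $K$-episode histories of all agents, there is a $\theta$ such that the procedure outputs a $(\log N)^{-4}$-CCE of $\mathcal G_\theta$ with probability at most $1/2+o(1)$ as $N\to\infty$.

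The next two theorems use anytime Exp3-IX with

$$b_L=CT\iota\sqrt{A_{\max}/L},\qquad \iota=\log(2NSA_{\max}KT/p),$$

where $C$ is a large absolute constant. They need a high-probability regret bound, whereas the Tsallis-INF bound invoked in [6] controls only pseudo-regret. Write $\lambda_{\min}\rho=1+c/T$, and let $\epsilon\le T$.

**Theorem III.2 (Shared windows).** In every Markov game, shared-window V-learning yields an $\epsilon$-CCE with probability at least $1-p$ after $\widetilde O(SA_{\max}T^5/(c\epsilon^2))$ episodes.

Take regime (b) with Exp3-IX, and add each agent's own action to its signal. The schedules then coincide, and $\mathrm{polylog}(N)$ episodes suffice in $\mathcal G_\theta$. Without that one summand, $e^{N/20}$ episodes do not.

**Theorem III.3 (Zero-sum games).** Let $N=2$ and $r_1+r_2\equiv1$. With arbitrary private admissible schedules, stage-based V-learning yields a Markov $\epsilon$-Nash equilibrium with probability at least $1-p$ after $\widetilde O(SA_{\max}T^5/(c\epsilon^2))$ episodes. To form the output, each agent announces one interval of visits per pair $(t,s)$.

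*Proof sketch of Theorem III.1:*

*Step 1 (Equilibria reveal the bit).* In a CCE, trades are rare. The followers therefore play $1$, and the judge guesses $\theta$.

*Step 2 (Persistent disagreement).* In every episode, at a constant fraction of venues, the bettor's recent windows contain almost only low play. The bookmaker's window contains a constant share of high play.

*Step 3 (Persistent trade).* These agents keep accepting, so every follower keeps probability at least $1/3$ on action $0$.

*Step 4 (Conclusion).* With high probability $\mathcal E$ never occurs, and the data are the same in both games.

*Key Lemmas:* We use two properties of regular learners.

**Lemma III.4 (Small stakes).** Run a regular learner for at most $K$ rounds with losses in $[0,\kappa]$, where $\kappa$ is sufficiently small. Outside an event of probability $O(\log 2K)\,e^{-\Omega(\kappa^{-2})}$, the following holds for both actions $a$ and all $u$. If the conditional mean loss of $a$ was at most that of the other action in each of the first $u$ rounds, then $a$ has probability at least $1/3$ in round $u+1$.

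**Lemma III.5 (Random conventions).** There is $p_0>0$ with the following property. For every $\delta>0$ and all sufficiently large $L$, two coordinators who restart together both play high in at least $(1-\delta)L$ of their first $L$ rounds with probability at least $p_0$. The same holds for low.

## IV. Numerical Example

A hand calculation shows how the disagreement arises. Take regime (a) with $T=2$ and $\lambda_{\min}=0.9$. Stages end at the following visit counts.

| Stage | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Standard | 2 | 5 | 9 | 15 | 25 | 40 | 62 | 96 | 147 | 223 |
| Bookmaker | 2 | 4 | 8 | 14 | 23 | 36 | 56 | 86 | 132 | 201 |

Suppose that the coordinators play low in stage 9 and high in stage 10. After visit 201, the bettor averages visits 97–147, while the bookmaker averages visits 133–201. Before bonuses, they estimate their costs as $0$ and $15\kappa/69$. Under every policy, those costs sum to $\kappa$. The discrepancy does not shrink at later stages, because the offset remains a fixed fraction of a stage.

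## V. Conclusion

Stage-based V-learning avoids the curse of multiagents only because of an agreement about which past episodes define the continuation values. One agent's small departure from that agreement can leave exponentially many episodes without the information needed for a CCE. Adaptive value windows should therefore be computed from public data by a common rule.

Our lower bound concerns the data generated by regular learners, and it uses polylogarithmic $S$ and $1/\epsilon$. We leave open whether these two parameters can be constant, and whether some other bandit subroutine tolerates private value windows.

## Appendix A: Proofs for Section III

In the first three proofs, constants may depend on $T$, $\lambda_{\min}$, $\Delta_{\max}$ and the learner.

### Proof of Lemma III.4

Fix $a$, and let $\varphi(x_1)=1/3$. Call an index $h$ *active* if $0<D_h\le x_1w_h$. At an active index, $a$ has probability $\pi\in[1/3,1/2]$, so $|D_{h+1}-D_h|\le3\kappa$. If $\bar y$ denotes the conditional mean loss, the mean increment is

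$$\bar y(a)\frac{\pi}{\pi+\gamma_{h+1}}-\bar y(a')\frac{1-\pi}{1-\pi+\gamma_{h+1}}.$$

This is nonpositive when $\bar y(a)\le\bar y(a')$.

Let $Q$ be the martingale that sums the centered increments at active indices. Its increments are at most $6\kappa$ in absolute value. Apply the maximal Azuma inequality on dyadic time ranges. Outside an event of the stated probability,

$$\max_{h\le u}|Q_h|<x_1\sqrt u/4\qquad\text{for all }1\le u\le K .\tag{2}$$

Suppose the conclusion first fails at $u$, so that $D_u>x_1\sqrt u$. Let $v-1<u$ be the last index with $D_{v-1}\le0$. Then $D_v\le2\kappa$, and the indices $v,\dots,u-1$ are active with nonpositive mean increments. For $\kappa\le x_1/4$ this gives $Q_u-Q_v\ge x_1\sqrt u/2$, contradicting (2). ∎

### Proof of Lemma III.5

For each coordinator, put $D=\hat Y(\text{low})-\hat Y(\text{high})$. Let $\varphi(x_0)=1/4$, and call $u$ *calm* if both coordinators have $D_u\ge x_0w_u$. At a calm index, $D$ falls by at most $1$. The mean loss of low is at least $7/(8T)$, and that of high is at most $5/(8T)$.

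Fix a coordinator and $x\ge x_0+1$. If $u$ is calm and $D_u\le xw_u$, the increment of $D$ is at most $1/\varphi(x)$ in absolute value. Since $\gamma_u\to0$, its mean is at least $\zeta=1/(8T)$ once $u\ge u(x)$.

For $u(x)\le s<u$, let $B_x(s,u)$ be the event that all indices $h\in[s,u)$ are calm with $D_h\le xw_h$, and that $D_u-D_s\le\zeta(u-s)/2$. Azuma's inequality gives

$$\Pr\big(B_x(s,u)\mid\text{first $s$ rounds}\big)\le e^{-c_x(u-s)},\qquad c_x>0.$$

Now fix $u_1\ge u(x)$. Suppose that $[u_1,u)$ is calm and $D_u<(x-1)w_u$.

**Case 1:** Some $h\in[u_1,u)$ has $D_h>xw_h$. Let $s-1$ be the last such index. For $u$ above a threshold depending only on $x$,

$$-(u-s)\le D_u-D_s\le \frac{x(u-s+1)}{\sqrt u}-\sqrt u+1\le\frac{\zeta(u-s)}2-\frac{\sqrt u}2 .$$

Hence $B_x(s,u)$ occurs with $u-s\ge\sqrt u/3$.

**Case 2:** There is no such index. Then $D_u-D_{u_1}\le xw_u$, so $B_x(u_1,u)$ occurs if $u$ is large.

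For large $u$, the two cases together have probability at most $ue^{-c_x\sqrt u/3}$, which is summable.

With positive probability, both coordinators play low in the first $u_0$ rounds. For large $u_0$, both then have $D_{u_0}\ge u_0/(4T)>(x_0+1)w_{u_0}$. Take $x=x_0+1$ and $u_1=u_0$, so that only Case 1 can occur. Summing over the first index that is not calm shows that, for large $u_0$, all later indices are calm with conditional probability at least $1/2$.

On this event, Borel–Cantelli for each integer $x\ge x_0+1$ gives $D_u/w_u\to\infty$ almost surely. The probability of low therefore tends to zero. By the martingale strong law, the frequency of joint high play tends to one. Let $p_0$ be half the probability of this convergence; it does not depend on $\delta$. The claim for low follows by symmetry. ∎

### Proof of Theorem III.1

**Constants.** Put $\rho_1=\lambda_{\min}\rho$, $\rho_2=(\rho_1+\rho)/2$ and $\rho_3=(\rho_2+\rho)/2$. Fix an integer $R$ with $\rho^R>3$. With $L_j$ denoting the standard stage lengths, set

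$$\eta=\tfrac12\min\{\rho_3/\rho_2-1,\ 1-1/\rho_1\},\qquad \alpha=\tfrac13(1-\log_\rho\rho_3),$$

$$p_1=\prod_{j\ge1}\max\{3^{-L_j},\,1-2e^{-L_j/72}\}>0,\qquad \chi=\tfrac12\alpha p_1p_0^{R+2},$$

$$\beta=\chi\eta/24,\qquad \nu=\chi/9,\qquad G=\lceil 8\chi^{-1}\log N\rceil,\qquad \xi=\tfrac12\min\{1,\Delta_{\max}\}.$$

In regime (a), take any value for $\Delta_{\max}$.

**Step 1: Equilibria reveal the bit.** Take an $\epsilon$-CCE of $\mathcal G_\theta$ with $\epsilon=\kappa^4$, and condition on reaching the market. The deviations below do not change the deviator's cost in idle episodes. Each therefore gains at most $2\epsilon$ under this conditioning.

At venue $g$, the costs of $Z$ and bettor $g$ sum to $\kappa$. So the total expected cost of $Z$ and all bettors is

$$(1-\beta)\omega G+\beta\omega G\,\mathbb E\bar\tau .$$

By refusing, a bettor secures cost $\beta\omega$, and $Z$ secures $(1-2\beta)\omega G$. These amounts sum to $(1-\beta)\omega G$. Hence $\beta\kappa^2\,\mathbb E\bar\tau\le2(G+1)\epsilon$, which gives $\mathbb E\bar\tau=O(\kappa)$.

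A follower who always plays $1$ pays $\kappa\,\mathbb E\bar\tau$. Each follower thus plays $0$ with probability at most $(\mathbb E\bar\tau+2\epsilon/\kappa)/\nu=O(\kappa)$. Markov's inequality gives $\Pr(\mathcal E)=1-O(\kappa)$.

The judge can secure cost zero, so it guesses $\theta$ with probability $1-O(\kappa)$. The two games have the same transitions. For large $N$, no policy is therefore an $\epsilon$-CCE of both.

**Step 2: Persistent disagreement.** Define the beliefs

$$F_g=\frac{1-\overline V_{T,g}(g)}\kappa,\qquad F_g^Z=1-\frac{1-\overline V_{T,Z}(g)}\kappa .$$

Both lie in $[0,1]$. Bonuses are nonnegative, so $F_g$ is at most the mean of $f$ in the bettor's last completed stage. Likewise, $F_g^Z$ is at least the mean of $f$ in the bookmaker's. During the first $\kappa^{-2}$ visits to the venue, bonuses are at least $\kappa$, so $F_g=0$ and $F_g^Z=1$. Every other last-step estimate of a non-coordinator equals $1$.

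Call venue $g$ *good* at a market visit if $F_g^Z\ge\eta/4$ now, and $F_g\le\beta$ has held throughout bettor $g$'s current market stage, including now. We prove that, with probability $1-o(1)$,

$$\text{at every market visit, at least }\chi G\text{ venues are good.}\tag{3}$$

There are $N^{O(1)}$ learner runs. Losses are at most $\kappa$ for $Z$, the bettors and the followers. We may therefore assume the conclusion of Lemma III.4 for all their runs, at a cost of $N^{O(1)}e^{-\Omega(\log^2N)}=o(1)$ in probability.

*(i) Stage boundaries.* Telescoping (1) gives $\ell_{j+1}=T+\sum_{h\le j}(\lambda_h\rho-1)\ell_h$. Suppose all growth factors $\lambda_h\rho$ are at most $\rho'$. Then a stage starting after $v$ visits ends after $v'$ visits, where

$$\rho_1v\le v'\le\rho'v+O(\log(v+2)).\tag{4}$$

The $j$-th standard boundary is $n_j=(1+o(1))T^2\rho^j$.

Suppose a venue has had $v\in[\rho_3n_j,n_{j+1})$ visits, with $j$ large. Let $z\le v$ be the bookmaker's last boundary there. We claim that $z\ge(1+\eta)n_j$.

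- In regime (a), its $(j+1)$-th boundary is $(\rho_1+o(1))n_j$, which lies in $[(1+\eta)n_j,v]$.
- In regime (b), its signal lies in $[2,2+2\xi]$, so $\Delta\le\xi$ for either statistic. Its growth factors are then at most $\rho_2$, and the claim follows from (4).

By (4), its stage ending at $z$ has length at least $(1-1/\rho_1)z$. That stage therefore shares at least $\eta n_j$ visits with standard stage $j+1$.

*(ii) Venue processes.* Give each agent separate random coins at each venue, indexed by visit number. Define an *ideal* process from these coins. In it, the coordinators use the standard schedule, and the action probabilities of $Z$ are clipped to $[1/3,2/3]$. Venues have no continuation values, so their ideal processes are independent. The coordinators' ideal play is also independent across stages and independent of $Z$'s coins.

Call a venue *balanced* if, in the ideal process, $Z$ plays $M$ in a fraction $x\in[1/4,3/4]$ of every standard stage. Condition on the coordinators' entire ideal play and on all earlier stages. A stage of length $L$ meets this requirement with probability at least $3^{-L}$. By Azuma–Hoeffding, the probability is also at least $1-2e^{-L/72}$. Thus the venue is balanced with probability at least $p_1$, given the coordinators' play.

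At a balanced venue, everyone except $Z$ really follows the standard schedule, and the coordinators' play is ideal. This is immediate in regime (a). In regime (b), argue by induction on visits. The two actions of $Z$ have equal mean losses, so clipping is inactive by Lemma III.4. Any other agent's signal is $a_Z$ plus a number in $[1,3]$. At the end of a standard stage, its statistics satisfy

$$\mathrm{MAD}\ge\frac{3M}8-1,\qquad \mathrm{CV}\ge\frac{M\sqrt{x(1-x)}-1}{xM+3}.$$

Fix $M>3$ so large that the first bound exceeds $\Delta_{\max}$ and the second exceeds $1/2$. Then $\lambda_j=1$, which completes the induction.

Call an ideal stage *high* if both coordinators play high in at least a $1-\beta$ fraction of it, and define *low* likewise. Let $P(g,j)$ be the event that venue $g$ is balanced, stages $j-R,\dots,j$ are low, and stage $j+1$ is high. For large $j$, Lemma III.5 gives

$$\Pr\big(P(g,j)\big)\ge p_1p_0^{R+2}.\tag{5}$$

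*(iii) Visit counts.* Put $k_0=G/\kappa^2$, and let $v_g(k)$ count the visits to venue $g$ before episode $k$. Visits through the idle state are binomial with rate $q_g/2$. Visits through the market are dominated by a binomial with rate $\kappa/G$.

By Chernoff bounds, simultaneously for all $g$ and all $k\ge k_0/2$,

$$v_g(k)=(1+O(\sqrt\kappa))\,q_gk/2,$$

and the market has had $(1+O(\sqrt\kappa))k/2$ visits. The failure probability is $O(G)\sum_{k\ge k_0/2}e^{-\Omega(\kappa k/G)}=o(1)$.

In particular, $v_g(k)\le\kappa^{-2}$ for $k\le k_0$. All venues are good in those episodes.

*(iv) Later episodes.* For $k>k_0$, let $j_g(k)$ be the integer part of $\log_\rho(q_gk/(2T^2))$. These indices tend to infinity with $N$, uniformly in $g$ and $k$. Call $g$ *in phase* if the fractional part lies in the middle half of $(\log_\rho\rho_3,1)$.

The fractional parts are equally spaced, so at least $\alpha G$ venues are in phase. By (5), independence and a Chernoff bound, at least $\chi G$ of them satisfy $P(g,j_g(k))$, except with probability $e^{-\chi G/4}\le N^{-2}$. The list of in-phase pairs $(g,j_g(k))$ is deterministic and takes $O(GN)$ values for $k\le K$. A union bound therefore covers all episodes.

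Take such a venue, and write $j=j_g(k)$. By (iii), $v_g(k)\in[\rho_3n_j,n_{j+1})$. By (i), the bookmaker's last completed stage contains at least $\eta n_j-\beta L_{j+1}\ge\eta n_j/2$ visits with $f=1$. Its length is at most $2n_j$, so $F_g^Z\ge\eta/4$.

By (4) and $\rho\le3/2$, the bettor's current market stage began after at least $60\%$ of the market visits so far. By (iii), it began after episode $k/2$. Throughout that stage, the venue count was therefore at least $n_j/3\ge n_{j-R}$ and less than $n_{j+1}$. Each belief used came from one of the low stages $j-R,\dots,j$, so $F_g\le\beta$. This proves (3).

**Step 3: Persistent trade.** Let $\pi_g$ and $\pi_Z$ be the current acceptance probabilities. The conditional mean loss of accepting, minus that of refusing, equals

$$\frac\omega T\,\pi_Z(F_g-\beta)\quad\text{for bettor }g,\qquad \frac\omega T\sum_g\pi_g(2\beta-F_g^Z)\quad\text{for }Z .$$

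By Lemma III.4, $\pi_g\ge1/3$ for every good venue. By (3), the bookmaker's difference is then at most

$$\frac{\omega G}T\Big(2\beta-\frac{\chi\eta}{12}\Big)=0$$

at every market visit. Hence $\pi_Z\ge1/3$ throughout, and the conditional mean of $\bar\tau$ is always at least $\chi/9=\nu$.

Action $0$ is thus always weakly better for each follower. By Lemma III.4 again, every follower plays $1$ with probability at most $2/3$ at every market visit.

**Step 4: Conclusion.** Given the past, the followers act independently. Whenever all their probabilities of playing $1$ are at most $2/3$, Hoeffding's inequality bounds the conditional probability of $\mathcal E$ by $e^{-m/18}$. Therefore

$$\Pr(\mathcal E\text{ ever occurs})\le o(1)+e^{N/20}e^{-m/18}=o(1).$$

Run $\mathcal G_0$ and $\mathcal G_1$ with the same coins. All observations and internal variables agree until $\mathcal E$ first occurs. The procedure thus returns the same policy in both games with probability $1-o(1)$. By Step 1, its two success probabilities sum to at most $1+o(1)$. ∎

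### Proof of Theorem III.2

We adapt the certified-policy analysis of [2], [5]. A superscript $k$ on an estimate refers to the start of episode $k$, and $\mathbb P_t$ denotes expectation over the next state.

By [13, Theorem 1], anytime Exp3-IX with $A\ge2$ actions has $L$-round regret at most

$$4\sqrt{AL\log A}+\big(2\sqrt{AL/\log A}+1\big)\log(2/\delta)$$

with probability $1-\delta$, against adaptive losses. Combine this with Azuma's inequality and a union bound. With probability $1-p/2$, every initial segment $I$ of every learner run at $(t,s)$ satisfies

$$\max_a\sum_{k\in I}(r_i^t+\mathbb P_t\overline V^k_{t+1,i})(s,a,\pi_{-i}^{t,k})\le\sum_{k\in I}\big(r_i^{t,k}+\overline V^k_{t+1,i}(s^{t+1,k})\big)+|I|b_{|I|}.\tag{6}$$

Each agent has $O(T\iota/c)$ runs per pair $(t,s)$. By Cauchy–Schwarz, its runs at one step satisfy

$$\sum_I|I|b_{|I|}\le B:=O\big(\sqrt{SA_{\max}KT^3\iota^3/c}\big).$$

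By (1), each stage or window is at most $\rho^2$ times as long as its predecessor.

The output policy first draws $k$ uniformly from $[K]$. At $(t,s)$, it replaces $k$ by a uniform episode from the last window $W$ completed there before episode $k$. It then plays the product policy of that episode. If there is no such window, it plays uniformly until the end.

Let $U^k_{t,i}(s)$ be its value from index $k$. This is determined before episode $k$. Since $b_W\ge b_{|W|}$, Azuma's inequality gives, with probability $1-p/4$ for all agents and windows,

$$\Big|U^k_{t,i}(s)-\frac1{|W|}\sum_{l\in W}\big(r_i^{t,l}+U^l_{t+1,i}(s^{t+1,l})\big)\Big|\le b_W.\tag{7}$$

Backward induction with (7) gives $\overline V\ge U$. Backward induction with (6) shows that $\overline V$ bounds the value of any deviation, even if the deviator is told the index before each resampling.

Fix $i$, and put $e_t^k=(\overline V^k_{t,i}-U^k_{t,i})(s^{t,k})\ge0$ and $E_t=\sum_ke_t^k$. First windows contribute at most $ST^2$ to $E_t$. At later visits, (7) gives $e_t^k\le|W|^{-1}\sum_{l\in W}e^l_{t+1}+2b_W$. Hence

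$$E_t\le ST^2+\rho^2(E_{t+1}+2B).\tag{8}$$

Since $\rho^{2T}\le e^2$, we get $E_1=O(ST^3+TB)$. One more application of Azuma's inequality replaces the sampled initial states by their distribution, with failure probability $p/4$. The CCE gap is at most $E_1/K+O(T\sqrt{\iota/K})$, which gives the stated bound. ∎

### Proof of Theorem III.3

Let $V^*_{t,i}$ be the minimax values, so $V^*_{t,1}+V^*_{t,2}=T-t+1$. Backward induction with (6) gives $\overline V\ge V^*$. For every stage $I$ of agent $i$ at $(t,s)$, including an unfinished one, (6) then gives

$$\Gamma_i(I):=\sum_{k\in I}\big(r_i^{t,k}+\overline V^k_{t+1,i}(s^{t+1,k})-V^*_{t,i}(s)\big)+|I|b_{|I|}\ge0 .$$

During the following stage, $\overline V_{t,i}(s)-V^*_{t,i}(s)\le\Gamma_i(I)/|I|$. Put $E_t=\sum_{i,k}(\overline V^k_{t,i}-V^*_{t,i})(s^{t,k})$. Nonnegativity yields

$$E_t\le ST^2+\rho^2\sum_i\sum_I\Gamma_i(I),$$

where $I$ ranges over all of agent $i$'s stages at step $t$. These stages partition the episodes, whatever their boundaries. Since $r_1+r_2=1$, the double sum is at most $E_{t+1}+2B$. So (8) holds again.

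As in monotone V-learning [3], let $V^{\min}_{t,i}(s)$ be the smallest value taken by $\overline V_{t,i}(s)$. Agent $i$ announces a completed stage that produced it. At $(t,s)$, its opponent outputs its own average policy over those visits. If no completed stage produced it, then $V^{\min}_{t,i}(s)=T-t+1$, and the opponent plays uniformly.

Since $\overline V^k\ge V^{\min}$, inequality (6) and backward induction bound agent $i$'s best-response value by $V^{\min}_{t,i}$. The two Nash gaps are nonnegative. By Azuma's inequality for the initial states, their sum is at most

$$\mathbb E_{s^1}\sum_i(V^{\min}_{1,i}-V^*_{1,i})(s^1)\le E_1/K+O\big(T\sqrt{\iota/K}\big).$$

The bound follows as in the preceding proof. ∎
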